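# Exact Thresholds of Missing Information for Manipulation by a Single Voter

Claude

*Autonomous unpublished manuscript*

## Abstract

A manipulator who knows the other votes only as partial orders may try to make her candidate win in some extension of these votes, in every extension where that is possible, or in every extension. Dey, Misra and Narahari call these goals *weak*, *opportunistic* and *strong* manipulation. They prove hardness for many voting rules, often with between 4 and 16 undetermined pairs per vote. We determine how far these numbers can be lowered, for one manipulator and unique winners.

1. Weak manipulation is NP-complete and opportunistic manipulation is coNP-complete with **one** undetermined pair per vote for Borda and Copeland, with **two** for maximin and Bucklin, and with **four** for simplified Bucklin, $k$-approval and $k$-veto (fixed $k\ge2$).
2. Strong manipulation of Copeland is coNP-complete with **four** pairs.
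3. With one pair fewer, each of these problems is in P.

We also find the threshold for every polynomially bounded scoring rule whose gap index is eventually constant and whose width is bounded or grows polynomially. Both parameters are read off the score vector. For instance, a rule that sorts the candidates into three equal grades, worth 2, 1 and 0 points, has threshold four. With four grades the threshold drops to one.

## 1 Introduction

Agents who must agree on one alternative often vote, and a voter can sometimes improve the outcome by misreporting her ranking. Bartholdi, Tovey and Trick [BTT89] proposed computational hardness as a protection against such manipulation. They also showed that a greedy algorithm lets one voter manipulate scoring rules, maximin and Copeland, provided that she knows all the other votes.

### 1.1 Motivation and Problem Formulation

Dey, Misra and Narahari [DMN16] removed this proviso. Their manipulator sees a partial order for every other voter. An extension of these orders to rankings is *viable* if some vote of hers makes her favorite candidate $c$ win in it. Weak Manipulation (WM) asks whether a viable extension exists. Opportunistic Manipulation (OM) asks for one vote that succeeds in all viable extensions. Strong Manipulation (SM) asks for one vote that succeeds in all extensions.

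A main message of [DMN16] is that a little missing information restores hardness. The amount is measured by the number $t$ of undetermined pairs per vote. We ask how little is enough. A problem has *threshold* $\tau$ if it is in P for every fixed $t<\tau$ and is NP-complete or coNP-complete for every $t\ge\tau$. Unless P = NP, hardness at the threshold cannot be improved.

### 1.2 Related Work

The Possible Winner (PW) and Necessary Winner problems [KL05] ask whether $c$ wins in some extension and in all extensions, respectively, with no manipulator present. Xia and Conitzer [XC11] proved hardness results for them with a constant number of undetermined pairs. In particular, they showed that Necessary Winner for Copeland is coNP-complete with eight pairs. Conitzer, Walsh and Xia [CWX11] study a different goal under partial information, called dominating manipulation.

The closest work is that of Dey and Misra [DM17], who found thresholds for PW. These are two for Borda, maximin and Bucklin, and four for $k$-approval and $k$-veto. For Copeland$^\alpha$ the threshold is two if $\alpha\in\{0,1\}$ and one otherwise. The patterns in our gap index are the ones they identified.

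Their results do not determine the thresholds for manipulation. Viewed as a partial vote, the manipulator has every pair undetermined, so their flow algorithms do not apply. Moreover, OM and SM require one vote to work for many extensions.

### 1.3 Our Contribution

Table 1 lists the thresholds for the common rules. All our results are for one manipulator and unique winners.

| Rule | WM | OM | SM |
|---|---|---|---|
| $k$-approval, fixed $k\ge2$ | **4** (4) | **4** (15, for $k\ge3$) | P |
| $k$-veto, fixed $k\ge2$ | **4** (–) | **4** (15, for $k\ge4$) | P |
| Borda | **1** (–) | **1** (7) | P |
| Copeland$^\alpha$, rational $\alpha\in[0,1]$ | **1** (–) | **1** (8) | **4** (10) |
| Maximin | **2** (–) | **2** (8) | P |
| Bucklin | **2** (16) | **2** (15) | P |
| Simplified Bucklin | **4** (16) | **4** (15) | P |

*Table 1: Thresholds are in bold. Parentheses give the number of pairs for which [DMN16] states hardness, and a dash means that no bound is stated there. The entries P are from [DMN16].*

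- For Borda, PW is easy with one pair per vote, and manipulation is easy with full information. The two tasks together are hard, even if every candidate's score is known to within $\pm1$ [Corollary 1].
- For scoring rules we introduce a parameter, the *width*, that accounts for this. For polynomially bounded rules with an eventually constant gap index, the threshold of WM and OM equals the gap index if the width is bounded. It equals one if the width grows polynomially [Theorems 1 and 6]. The algorithm uses general matching and an exchange argument.
- For Copeland, SM is in P whenever the partial votes are interval orders, however many pairs are missing. The smallest order that is not an interval order already gives hardness. The same proofs lower the eight pairs of [XC11] for Necessary Winner to the optimal four [Theorems 5 and 9].

**Organization of the paper.** Section 2 contains definitions and a lemma used throughout. Section 3 proves the hardness results, Section 4 gives the matching algorithms, and Section 5 concludes.

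## 2 Preliminaries

### 2.1 Notations and Definitions

There is a set $\mathcal C$ of $m$ candidates, and there are $n$ non-manipulators. A *partial vote* is a partial order on $\mathcal C$. Its incomparable pairs are called *undetermined*. A profile is *$t$-bounded* if each vote has at most $t$ undetermined pairs. When we describe only some positions of a vote, the other positions are filled in an arbitrary fixed way.

**Scoring rules.** For every $m$ there is an integer vector $\alpha_1\ge\dots\ge\alpha_m=0$, computable in time polynomial in $m$. Position $j$ in a vote earns $\alpha_j$ points. The *gaps* $g_j=\alpha_j-\alpha_{j+1}$ are normalized to have greatest common divisor 1. The rule is *polynomially bounded* if $\alpha_1\le m^{O(1)}$. Borda has all gaps equal to 1. The only nonzero gap of $k$-approval is $g_k$, and that of $k$-veto is $g_{m-k}$.

The *gap index* $\pi$ of a vector is given by the first line that applies:

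$$
\pi=\begin{cases}
1&\text{two nonzero gaps are different,}\\
2&\text{there are consecutive gaps }(1,1),\\
3&\text{there are consecutive gaps }(1,0,1),\\
4&\text{there are consecutive gaps }(0,1,0),\\
\infty&\text{otherwise.}
\end{cases}
$$

If $\pi>1$, all gaps are 0 or 1. If $\pi=\infty$, only $g_1$ and $g_{m-1}$ can be nonzero. The *width* of the vector is

$$\kappa=|\{j:\alpha_j-\alpha_{m+1-j}\ge3\}|.$$

After the first $\kappa$ and the last $\kappa$ entries are deleted, the remaining entries lie among three consecutive integers.

**Maximin and Copeland.** The margin $D(x,y)$ is the number of votes preferring $x$ to $y$ minus the number preferring $y$ to $x$. We use $D$ for the non-manipulators only, and we say *final* margin when the manipulator is included. The maximin score of $x$ is its least final margin. Its Copeland$^\alpha$ score is its number of pairwise wins plus $\alpha$ times its number of ties, for a fixed rational $\alpha\in[0,1]$.

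**Bucklin.** The *level* of $x$ is the least $j$ such that more than half of all votes have $x$ in the top $j$ positions. Simplified Bucklin prefers a smaller level. Bucklin also breaks ties at level $j$ by the number of votes that have the candidate in the top $j$ positions.

Under each rule, $c$ *leads* $w$ if the score of $c$ is strictly better. It *wins* if it leads every other candidate.

### 2.2 Problem Definitions

An instance consists of a profile of partial votes and a candidate $c$. A vote *succeeds* in an extension $E$ of the profile if $c$ wins when the vote is added to $E$. The extension is *viable* if some vote succeeds in it.

**Definition 1 ([DMN16]).** WM asks whether there is a viable extension. OM asks whether some vote succeeds in every viable extension. SM asks whether some vote succeeds in every extension.

### 2.3 Comparison with Classical Manipulation

Under all our rules, moving $c$ to the top of a vote neither hurts the score of $c$ nor helps any other score. So we always let the manipulator rank $c$ first. The score of $c$ then depends only on the extension.

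The score of $w\ne c$ depends on the extension and on the set $B$ consisting of $w$ and the candidates that the manipulator ranks below $w$. It does not improve when $B$ shrinks. An extension *threatens* $(w,B)$ if $c$ fails to lead $w$ in this situation. The next lemma is the greedy argument of [BTT89], applied to many extensions at once.

**Lemma 1.** *Let $\mathcal E$ be a set of extensions. No vote succeeds in all members of $\mathcal E$ if and only if there is a nonempty $B\subseteq\mathcal C\setminus\{c\}$ such that, for each $w\in B$, some member of $\mathcal E$ threatens $(w,B)$.*

*Proof.* Given such a $B$ and any vote, let $w$ be the highest ranked member of $B$. The vote fails in an extension that threatens $(w,B)$.

If there is no such $B$, build a vote from the top. When $B$ is the set of unplaced candidates, place next some $w\in B$ for which $(w,B)$ is not threatened. ∎

**Observation 1.** *For all our rules, WM is in NP, and OM and SM are in coNP. All three are in P for $t=0$. Moreover, OM (respectively SM) is in P on any class of instances where one can test in polynomial time whether a viable (respectively arbitrary) extension threatens a given $(w,B)$.*

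*Proof.* An extension and a successful vote certify WM. A negative answer to OM or SM is certified by $B$ and one extension for each $w\in B$. For OM, each extension comes with a vote showing that it is viable. The remaining claims follow from the greedy construction. ∎

## 3 Hardness Results

We use three NP-complete problems.

- **Bounded SAT** [Tov84]. Decide whether a CNF formula is satisfiable, where each clause has at most three literals, on distinct variables, and each literal occurs at most twice.
- **Monotone SAT** [GJ79]. Decide whether a CNF formula is satisfiable, where each clause has only positive or only negative literals.
- **3DM** [GJ79]. Given disjoint sets $U_1,U_2,U_3$ of size $q\ge2$ and $r$ triples in $U_1\times U_2\times U_3$, decide whether $q$ of the triples cover all elements. Such triples form a *perfect matching*. We write triples as $(x,a,b)$ and assume that each element lies in some triple.

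We specify scores and margins in one *reference extension*. This determines them in all extensions.

### 3.1 Weak and Opportunistic Manipulation

Two viable extensions *conflict* if no vote succeeds in both. A polynomial-time reduction from an NP-complete problem is *splitting* if it maps negative instances to profiles with no viable extension, and positive instances to profiles with two conflicting viable extensions. This is the scheme used for OM in [DMN16]. By Observation 1, a splitting reduction shows both that WM is NP-complete and that OM is coNP-complete.

We begin with scoring rules. The *slack* of $y\neq c$ in an extension is

$$\sigma(y)=s(c)+\alpha_1-s(y)-1,$$

where $s$ is the score from the non-manipulators. A vote succeeds exactly when it gives each $y\ne c$ at most $\sigma(y)$ points.

A *token of size $g$* shared by two candidates is a vote whose only undetermined pair consists of these two, placed on either side of a gap of size $g$. The candidate ranked lower *holds* the token. Holding it is worth $g$ units of slack.

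A *gadget* consists of a set $G$ of candidates other than $c$, partial votes whose undetermined pairs lie in $G$, prescribed reference slacks on $G$, and a multiset $V$ of $|G|$ score values. An extension of the gadget *fits* if $V$ can be assigned bijectively to $G$ so that nobody receives more than its slack. It fits *snugly* if the assignment can be chosen so that everyone who receives 0 has slack exactly 0.

Suppose that $\alpha_2>0$. We reserve the entries $\alpha_1,\alpha_2,\alpha_m$ and, if $\alpha_3>0$, the last positive entry. The other entries are *free*.

**Lemma 2.** *Suppose that $\alpha_2>0$, that $V$ is a sub-multiset of the free entries, and that scores and prescribed slacks are polynomially bounded. In polynomial time we can complete the gadget to an instance on $m$ candidates, adding only tokens and complete votes, with the following properties. If no extension of the gadget fits, there is no viable extension. If some extension fits snugly, there are two conflicting viable extensions.*

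*Proof.* We first recall how to adjust scores (compare [BRR11]). The $m$ cyclic shifts of a ranking give everyone the same score. Let $y$ immediately precede $x$ in the ranking, and swap them in the shift where they occupy positions $j$ and $j+1$. This transfers $g_j$ points from $y$ to $x$.

The number 1 is an integer combination of the gaps. The coefficients can be taken polynomially bounded, by reducing all but one of them modulo a fixed nonzero gap. So we can transfer a single point between any two candidates.

Transfers to and from one *sink* candidate now realize any prescribed slacks for the other candidates. Transferring one point from the sink to every other candidate raises the slack of the sink and changes no other slack. Hence we can also give the sink slack at least $\alpha_1$.

The candidates are $c$, the members of $G$, two candidates $z_1,z_2$, and one *filler* for each free entry not used in $V$. The slack of a filler equals its entry. If $\alpha_3>0$, there is one more candidate $d$.

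*Suppose that $\alpha_3>0$.* Let $d$ be the sink, and let $\delta$ be the last positive entry. Let $z_1,z_2$ share a token of size $\delta$, so that the holder has slack $\delta$ and the other has slack 0.

Consider a successful vote. By one exchange we may assume that $d$ receives $\alpha_2$. If a candidate's slack equals an entry that is still available, we may also assume that it receives that entry, because the exchange does not increase the points of the other candidate involved. Apply this in turn to the fillers and to $z_1,z_2$. Exactly $V$ is left for $G$. So an extension is viable if and only if its gadget part fits.

Now combine a snugly fitting extension with each of the two states of the token of $z_1,z_2$. Both results are viable. Let $\zeta$ be the number of zero entries. Among $G$ and the fillers, at least $\zeta-1$ candidates have slack 0. A vote succeeding in both extensions would have to give 0 to these candidates and to both $z_1$ and $z_2$, which is impossible.

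*Suppose that $\alpha_3=0$.* Then all free entries are 0. Let $z_1$ be the sink, with slack $R\ge\alpha_2$, and give $z_2$ slack 0. Add $\lfloor R/\alpha_2\rfloor$ tokens of size $\alpha_2$ between them, held by $z_1$ in the reference extension. Add with each token the other $m-1$ cyclic shifts of its reference ranking, so that no reference slack changes.

In a viable extension all slacks are nonnegative, so the gadget fits. Conversely, take a snugly fitting extension and give all the new tokens to $z_i$. Then all slacks are nonnegative, and $z_i$ is the only candidate with slack at least $\alpha_2$. So the extensions for $i=1,2$ are viable and conflict. ∎

**Theorem 1.** *Fix $t\ge1$, $\varepsilon\in(0,1]$ and a polynomially bounded scoring rule. Suppose that, for every sufficiently large $m$, we have $\pi\le t$ or $\kappa\ge m^\varepsilon$. Then WM is NP-complete and OM is coNP-complete on $t$-bounded profiles.*

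*Proof.* Start with a Bounded SAT formula and compute an equivalent 3DM instance. Let $N$ be a polynomial upper bound on $|G|$ for the four gadgets below; their sizes do not depend on $m$. Choose a sufficiently large $m$, polynomial in $N$, with $m^\varepsilon\ge(N+4)^2$.

We have $\alpha_2>0$, since otherwise $\pi=\infty$ and $\kappa=0$. By Lemma 2, it suffices to build a gadget that cannot fit if the instance is negative and that fits snugly if it is positive.

**Case 1: the vector has at least $N+4$ distinct values.** For each variable, form a group of three candidates: its two literals and a helper. For each clause, form a group with one candidate for each literal occurrence in it.

Let $V$ consist of $|G|$ distinct positive free values. Sort them and cut them into consecutive blocks, one for each group and of the same size as the group. Let $g$ be the smallest nonzero gap. Distinct values differ by at least $g$.

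Each occurrence shares a token of size $g$ with its literal. Consider a group whose block has maximum $v$. Its helper, if it has one, has slack $v-g$. Every other member has slack

$$v-g\cdot(\text{the number of its tokens that it does not hold}).$$

No slack exceeds the maximum of its own block. In a fitting assignment, the group of the lowest block therefore uses up that block, and by induction every group receives its own block. Thus each group has a member, other than a helper, that holds all its tokens.

This condition is also sufficient. The other two members of a variable group have slacks $v-g$ and at least $v-2g$. The other members of a clause group have slack at least $v-g$.

If the condition holds, choose for each variable a literal that holds all its tokens, and make it false. An occurrence that holds its token then belongs to a true literal, so every clause is satisfied. Conversely, given a satisfying assignment, let the false literals hold their tokens and give all other tokens to the occurrences. This fits, and it fits snugly because $0\notin V$.

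In the remaining cases there are at most $N+3$ distinct values. So any $(N+4)^2$ entries include a value with at least $N$ free copies. In each case, a perfect matching will give an extension whose multiset of slacks is exactly $V$, which is a snug fit.

**Case 2: $\pi=1$.** We adapt the scheduling reduction of Lenstra, Shmoys and Tardos [LST90]. Let $V$ consist of copies of one value $\beta$. Let $g<h$ be nonzero gaps, with least common multiple $\Lambda$. The set $G$ consists of the elements and the triples.

A triple $(x,a,b)$ shares $\Lambda/h$ tokens of size $h$ with $x$, one token of size $g$ with $a$, and $\Lambda/g-1\ge1$ tokens of size $g$ with $b$. The slack of a candidate is $\beta$, plus the total size of the tokens it holds, minus its *demand*. The demands are:

- $\Lambda$ for a triple;
- $(\deg x-1)\Lambda$ for $x\in U_1$, where $\deg x$ is the number of triples containing $x$;
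- $g$ for $a\in U_2$, and $\Lambda-g$ for $b\in U_3$.

The demands and the token sizes both sum to $2r\Lambda$. So an extension fits if and only if everyone holds exactly its demand.

If $ih+jg=\Lambda$ with $i,j\ge0$, then $ih$ is a common multiple of $g$ and $h$, so it is $0$ or $\Lambda$. Hence a triple meets its demand by holding either exactly its tokens of size $h$ or exactly its tokens of size $g$. The demands of the elements are met if and only if the triples of the first kind form a perfect matching.

**Case 3: $\pi>1$ and $\kappa\ge m^\varepsilon$.** Choose a value $\beta+\Delta$ among the first $\kappa$ entries and a value $\beta$ among the last $\kappa$ entries, each with at least $N$ free copies. Then $\Delta\ge3$. Again $G$ consists of the elements and the triples. Let $V$ have $q$ copies of $\beta+\Delta$, with all its other members equal to $\beta$.

Put $\mu_y=1$ for $y\in U_1\cup U_2$ and $\mu_y=\Delta-2$ for $y\in U_3$. A triple shares $\mu_y$ tokens of size 1 with each of its elements $y$. The slack of a triple is $\beta$ plus the number of tokens it holds. The slack of an element $y$ is $\beta+\mu_y$ minus the number of its tokens held by triples.

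No element can receive $\beta+\Delta$. So in a fitting extension, $q$ triples hold all their tokens. These triples are disjoint, because every element has slack at least $\beta$. Conversely, let the triples of a perfect matching hold all their tokens and the other triples hold none. The slacks are then exactly $V$.

**Case 4: $2\le\pi\le t$.** Here we use the gap patterns of [DM17]. Let $V$ consist of copies of one value $\beta$. For each triple $(x,a,b)$, create a vote in which two chains occupy the positions of the pattern and every pair between the chains is undetermined.

| $\pi$ | Gaps | First chain | Second chain |
|---|---|---|---|
| 2 | $(1,1)$ | $x$ | $a\succ b$ |
| 3 | $(1,0,1)$ | $x$ | $a\succ f\succ b$ |
| 4 | $(0,1,0)$ | $x\succ x'$ | $a\succ b$ |

The set $G$ consists of the elements, together with one candidate $f$ if $\pi=3$, or a copy $x'$ of each $x\in U_1$ if $\pi=4$. Each vote has $\pi$ undetermined pairs. In the reference extension, the first chain precedes the second. Relative to this, a vote has three possible effects:

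- no score changes;
- $a$ gains one point and the first chain loses one;
- $a$ and $b$ gain one point each and the first chain loses two (one per member if $\pi=4$).

Give reference slack $\beta+1$ to the elements of $U_2\cup U_3$, and $\beta$ to $f$. Give $\beta-2$ to each $x\in U_1$ if $\pi\le3$. Give $\beta-1$ to each $x$ and $x'$ if $\pi=4$.

In a fitting extension each element of $U_2$ gains at most one point, so at most $q$ votes have any effect. Each of the $q$ different first chains must lose at least two points. Hence exactly $q$ votes have the third effect, and they cover $U_1$. They are disjoint on $U_2\cup U_3$, so they form a perfect matching. Conversely, give the third effect to the votes of a perfect matching and no effect to the rest. Then every slack equals $\beta$. ∎

**Corollary 1.** *For Borda, WM is NP-complete and OM is coNP-complete on 1-bounded profiles, even if each candidate occurs in at most two undetermined pairs in the entire profile. In particular, every score is known to within $\pm1$.*

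*Proof.* Case 1 applies, with tokens of size 1. Neither that gadget nor its completion in Lemma 2 gives a candidate more than two tokens. ∎

We turn to the pairwise rules. Add to a partial profile the reverse of each reference ranking, and then apply McGarvey's construction [McG53]. This realizes any prescribed antisymmetric, polynomially bounded, even reference margins with an even number of non-manipulators. All final margins are then odd, so the Copeland parameter $\alpha$ plays no role.

**Lemma 3.** *Let $G$ be a set of $N$ candidates that contains $c$ and all candidates in undetermined pairs of some given partial votes. Let some pairs in $G$ be declared flexible, with prescribed polynomially bounded even reference margins. Let integers $\delta(y)$ with $|\delta(y)|\le N$ be given for $y\in G$. In polynomial time we can add candidates and complete votes so that:*

1. *the prescribed margins hold, and the number of non-manipulators is even;*
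2. *the winner of each non-flexible pair depends on neither the extension nor the manipulator;*
3. *each $y\in G$ wins exactly $7N+\delta(y)$ non-flexible pairs;*
4. *under Copeland$^\alpha$, $c$ always leads every added candidate.*

*Proof.* Add $8N+1$ candidates that form a regular tournament. Orient the non-flexible pairs within $G$ arbitrarily. Let each $y\in G$ beat as many added candidates as item 3 requires, and lose to the rest. The required number lies between $5N$ and $8N$. Give all these pairs margins too large to be overturned. An added candidate has score at most $5N$, and $c$ has score at least $6N$. ∎

**Theorem 2.** *For Copeland$^\alpha$, WM is NP-complete and OM is coNP-complete on 1-bounded profiles.*

*Proof.* We give a splitting reduction from Bounded SAT, with two kinds of flexible pairs. A *tied* pair always has margin 0, so the manipulator decides it. An *open* pair is the only undetermined pair of two votes, and its margin ranges over $\{-2,0,2\}$. The extension can therefore force either outcome of an open pair.

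Every $y\in G\setminus\{c\}$ gets an *allowance* $A(y)$, as follows.

- For each variable, its two literals and a helper are pairwise tied. The literals have allowance 2 and the helper has allowance 1.
- Each clause $K$ forms an open pair with each of its literals. It has allowance $|K|-1$.
- Three candidates $z_1,z_2,z_3$ have allowance 1. The pair $\{z_1,z_2\}$ is tied, and $\{z_1,z_3\}$ and $\{z_2,z_3\}$ are open.

Apply Lemma 3 with $\delta(c)=0$ and $\delta(y)=-1-A(y)$. Then $c$ wins if and only if every $y$ wins at most $A(y)$ flexible pairs.

Suppose that a vote succeeds in some extension. In the triangle of each variable, the candidate ranked highest by the manipulator wins two tied pairs. So it is a literal, and it loses all its open pairs. Make that literal false. Each clause loses to one of its literals, which must be true.

Conversely, take a satisfying assignment. Let true literals win their open pairs and false literals lose theirs. Rank each false literal above its helper, and the helper above the true literal. This respects the allowances of all literals, helpers and clauses.

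The allowances of $z_1,z_2,z_3$ hold exactly when these three form a directed cycle. The extension can force the path $z_1\to z_3\to z_2$ or its reverse. Both choices are viable, and they require opposite orders of $z_1,z_2$ in the manipulator's vote. ∎

**Theorem 3.** *For maximin, WM is NP-complete and OM is coNP-complete on 2-bounded profiles.*

*Proof.* We give a splitting reduction from Bounded SAT. The candidates are the variables, the clauses, and $c,d,T,F,z_1,z_2$.

For each positive occurrence of a variable $x$ in a clause $K$, create a vote whose top three positions contain $x$ and the chain $K\succ F$, with $x$ incomparable to both. For a negative occurrence, use the chain $K\succ T$. Arrange the margins as follows.

- $D(d,c)=D(c,T)=D(c,F)=D(T,d)=4$.
- If $x$ occurs in $K$, then $D(x,K)=4$ when $x$ precedes $K$ in the vote of that occurrence. Otherwise $D(x,K)=2$.
- $D(F,x)=4-2i$, where $i\le2$ is the number of positive occurrences of $x$ in whose votes $x$ precedes $F$. The margin $D(T,x)$ is defined in the same way from the negative occurrences.
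- Using further votes with one undetermined pair each, $D(T,z_1)$ and $D(T,z_2)$ range over $\{2,4\}$, and $D(z_1,z_2)$ ranges over $\{-4,-2,0,2,4\}$.
- All other pairs have margin 0.

The score of $c$ is $-3$, and no margin exceeds 4. So $c$ leads $y$ if and only if $y$ has a *supporter*: a candidate $y'$ with $D(y',y)=4$ whom the manipulator ranks above $y$.

Suppose that $c$ wins. Each variable is supported by $F$ or $T$. Make it false if $F$ supports it, and true otherwise. A clause $K$ is supported by some variable $x$, which then comes first in the vote of that occurrence. If the occurrence is positive, $F$ does not support $x$, so $x$ is true. If it is negative, $T$ does not support $x$, so $x$ is false. In both cases $K$ is satisfied.

Conversely, take a satisfying assignment. Put the variable first in the votes of true occurrences and third in the votes of false occurrences. Let the manipulator rank $c,T,F,d$, then the variables, then the clauses, and then $z_1,z_2$ in some order. Everyone other than $c,z_1,z_2$ has a supporter.

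Choose $D(T,z_1)=D(z_1,z_2)=4$ and $D(T,z_2)=2$. This extension is viable, and it forces $z_1$ above $z_2$. Exchanging the roles of $z_1$ and $z_2$ gives a conflicting viable extension. ∎

**Theorem 4.** *WM is NP-complete and OM is coNP-complete for Bucklin on 2-bounded profiles, and for simplified Bucklin on 4-bounded profiles.*

*Proof.* We give splitting reductions from 3DM. Let $G$ consist of the elements and, for simplified Bucklin, a copy $x'$ of each $x\in U_1$. Put $L=|G|+1$. Add $c,z_1,z_2$ and a set $S$ of $L-2$ further candidates, so that $m=2L$.

The non-manipulators come in $p$ couples, so a majority consists of at least $p+1$ votes. Let $e_j(y)$ be the number of non-manipulators with $y$ in the top $j$ positions, minus $p$. Call positions $L$ and $L+1$ the *middle*. A ranking coupled with its reverse contributes 0 to every $e_L(y)$. It contributes $-1$ to $e_{L-1}(y)$ if $y$ is in the middle, and 0 otherwise.

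Each partial vote below is coupled with the reverse of its reference ranking. In both reductions, one vote has $z_1,z_2$ undetermined in the middle, with reference order $z_2\succ z_1$.

*Bucklin.* For each triple, create a vote with $x,a,b$ in positions $L-1,L,L+1$, in this reference order, and with $x$ incomparable to $a$ and $b$. So far $e_L=0$ and $e_{L-1}\ge-r$ for everyone. We adjust these numbers with two kinds of complete couples.

- Take a ranking with $y\notin S$ first and with members of $S$ in the middle and in last place. Couple it with its reverse, but exchange the first and last candidates of the reverse. This raises $e_L(y)$ and $e_{L-1}(y)$ by one.
- Couple a ranking with its reverse, with $y$ and a member of $S\setminus\{y\}$ in the middle. This lowers $e_{L-1}(y)$ by one.

The only other effect of these couples on $e_L$ and $e_{L-1}$ is to lower values on $S$. Use the first kind to obtain the reference values

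$$e_L(x)=r+1,\qquad e_L(c)=e_L(a)=e_L(z_2)=r,\qquad e_L(b)=e_L(z_1)=r-1$$

for all $x\in U_1$, $a\in U_2$, $b\in U_3$. Now $e_{L-1}\ge-1$ outside $S$. Use the second kind to make $e_{L-1}=-1$ outside $S$ and $e_{L-1}\le-1$ on $S$. On $S$ we also have $e_L\le0\le r-1$.

The level of $c$ is $L$. So $c$ wins exactly when, counting the manipulator, every other candidate is in the top $L-1$ positions at most $p$ times and in the top $L$ positions at most $p+r$ times.

In a viable extension, each $x\in U_1$ therefore falls to position $L+1$ in one of its votes. That vote raises both $e_{L-1}(a)$ and $e_L(b)$, and each of these numbers can be raised only once. This gives a perfect matching.

Conversely, extend the votes of a perfect matching as $a\succ b\succ x$, and keep the reference order in the other votes of triples. Then $e_L=r$ and $e_{L-1}\le0$ on $G$. Let $z_i$ be the lower of $z_1,z_2$ in their partial vote. A vote with $c$ first succeeds if and only if its top $L$ candidates are $S\cup\{c,z_i\}$. So the extensions for $i=1,2$ are viable and conflict.

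*Simplified Bucklin.* For each triple, put the mutually incomparable chains $x\succ x'$ and $a\succ b$ in positions $L-1,\dots,L+2$. The chain of $x$ comes first in the reference order.

To adjust the counts, take a ranking with $c$ and $y$ in the middle. Couple it with its reverse, but keep the order of the middle pair. This transfers one unit of $e_L$ between $c$ and $y$, in the direction we choose, and it lowers $e_{L-1}(c)$. Use such couples to obtain the reference values

- $e_L=1$ on all $x$ and $x'$;
- $e_L=-1$ on $U_2\cup U_3\cup S\cup\{z_1\}$;
- $e_L(z_2)=0$.

The values of $e_L$ sum to zero, so $e_L(c)=L-1$. Also $e_{L-1}(c)\le-1$. Thus $c$ has level $L$, and it wins exactly when nobody else has a majority in the top $L$ positions.

In a viable extension, each $x$ leaves the top $L$ positions in one of its votes. Both $a$ and $b$ enter the top $L$ positions of that vote, and each of them can afford this only once. This gives a perfect matching.

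Conversely, extending exactly the votes of a perfect matching as $a\succ b\succ x\succ x'$ makes $e_L=0$ on $G$. The two orders of $z_1,z_2$ then give conflicting viable extensions as before. ∎

### 3.2 Strong Manipulation

**Theorem 5.** *For Copeland$^\alpha$, both SM and Necessary Winner are coNP-complete on 4-bounded profiles.*

*Proof.* We reduce from the complement of Monotone SAT. Let $Y$ be the set of variables and clauses, where every variable occurs and no clause is empty. Put $G=Y\cup\{c,w\}$.

For each occurrence of a variable $x$ in a clause $K$, create a vote whose top four positions contain two mutually incomparable chains. One chain is $c\succ w$. The other is $x\succ K$ if $K$ is positive, and $K\succ x$ if $K$ is negative.

Suppose that $y\in Y$ belongs to a chain in $k_y$ votes. In an extension, let $u_y$ count those in which $y$ precedes $c$, and let $d_y$ count those in which $y$ follows $w$. Then $u_y+d_y\le k_y$. The reference extension puts the second chain between $c$ and $w$, so that $u_y=d_y=0$. Define

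$$
(a_y,b_y)=\begin{cases}(k_y,k_y)&\text{for a variable,}\\(1,k_y+1)&\text{for a positive clause,}\\(k_y+1,1)&\text{for a negative clause.}\end{cases}
$$

The flexible pairs are $\{y,c\}$ and $\{w,y\}$ for $y\in Y$. Their reference margins are $D(y,c)=2-2a_y$ and $D(w,y)=2-2b_y$. Apply Lemma 3 with $\delta(c)=\delta(w)=0$ and $\delta(y)=-3$ for $y\in Y$.

Now $c$ always leads everyone except possibly $w$. So the manipulator does best by ranking $c$ first and $w$ last. With this vote, $y$ beats $c$ exactly when $u_y\ge a_y$, and $w$ beats $y$ exactly when $d_y\ge b_y$. At most one of these two events occurs for each $y$. The score of $c$ minus the score of $w$ equals $|Y|$ minus the number of events. Hence $c$ fails to win if and only if every $y\in Y$ has an event.

If this happens, each variable either precedes $c$ in all its votes or follows $w$ in all its votes. Make it true in the first case and false in the second. A positive clause precedes $c$ in one of its votes, so the variable of that vote is true. A negative clause follows $w$ in one of its votes, so the variable of that vote is false. The formula is therefore satisfied.

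Conversely, take a satisfying assignment. In each vote, put the whole second chain before $c$ if its variable is true, and after $w$ otherwise. Then every $y\in Y$ has an event.

So SM has a positive answer exactly when the formula is unsatisfiable. For Necessary Winner, add the manipulator's vote to the profile. ∎

## 4 Polynomial Time Algorithms

We now show that the bounds in Table 1 are optimal. We use the following form of general matching.

**Fact 1 (Edmonds and Johnson [EJ70]; see [Sch03, Chapter 36]).** *Let $M$ be an integer matrix in which the absolute values in each column sum to at most 2. One can optimize a linear function over the integer vectors $z$ with $l\le z\le u$ and $a\le Mz\le b$, or detect that there are none, in polynomial time.*

### 4.1 Weak and Opportunistic Manipulation

Each algorithm in this subsection tests whether some viable extension threatens a given $(w,B)$. By Observation 1, this solves OM. Omitting everything that concerns the threat solves WM. To *guess* a quantity means to try all its polynomially many values.

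Call a family of sets a *choice* if it has the form $\{R\cup\{x\}:x\in A\}$ with $A\cap R=\emptyset$, or the form $\{R\setminus\{x\}:x\in A\}$ with $A\subseteq R$. We encode a choice by 0/1 variables $z_x$ with $\sum_{x\in A}z_x=1$. Apart from this equation, $z_x$ affects only the membership of $x$, with coefficient $\pm1$.

**Lemma 4.** *The possible sets of top $j$ candidates of a partial vote form a choice if the vote has at most three undetermined pairs, or if $j\in\{1,m-1\}$.*

*Proof.* The second case is immediate. In the first case, let $I$ and $J$ be different possible sets. Every pair between $I\setminus J$ and $J\setminus I$ is undetermined, so $|I\setminus J|=1$. Any further set therefore contains $I\cap J$ or is contained in $I\cup J$. Further sets of both kinds cannot occur together, since they would differ in two elements. ∎

**Theorem 6.** *Fix $t$ and a scoring rule of bounded width that has $\pi>t$ for every sufficiently large $m$. Then WM and OM are in P on $t$-bounded profiles.*

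*Proof.* If $m$ is bounded, dynamic programming lists the score vectors of all extensions. So assume that $m$ is large, and that $t\ge1$. All gaps are then 0 or 1. A vote gives one point to each of its top $j$ candidates, for every $j$ with $g_j=1$.

*Step 1: independent choices.* The components of the incomparability graph of a partial order occupy fixed intervals of positions, and they can be extended independently. A component has at most $t+1$ candidates, so it spans at most $t$ consecutive gaps. Since $t<\pi$, at most one of these gaps is nonzero.

Also, either $t\le3$, or only $g_1$ and $g_{m-1}$ can be nonzero. By Lemma 4, the scores are therefore determined by independent choices. Changing one choice transfers one point between two candidates.

*Step 2: three values.* We look for a threatening extension and a vote that succeeds in it. Guess the candidates in the first $\kappa$ and last $\kappa$ positions of that vote. Call them, together with $c$ and $w$, *pinned*. For each pinned candidate, guess its position in the vote and its score in the extension. There are $(m(n+1))^{O(\kappa+1)}$ guesses. Check directly that $c$ leads the other pinned candidates and that $(w,B)$ is threatened.

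Let $X$ be the set of unpinned candidates. The unused positions have values $\beta,\beta+1,\beta+2$ for some $\beta$, with multiplicities $n_0,n_1,n_2$. Write $\rho(x)=\sigma(x)-\beta$ for $x\in X$, and define

$$Q=\{e\in\{0,1,2\}^X:\ \text{some extension with the guessed scores has }\rho\ge e\}.$$

This set is closed downwards. We must decide whether it contains a vector with exactly $n_1$ ones and $n_2$ twos. Write $|e|$ for the sum of the entries of $e$, and $\mathbf 1_x$ for the unit vector of $x$.

*Step 3: an exchange property.* We verify the polymatroid augmentation property:

$$e,f\in Q,\ |e|<|f|\quad\Longrightarrow\quad e+\mathbf 1_x\in Q\ \text{ for some }x\text{ with }e(x)<f(x).\tag{$*$}$$

Let extensions $E,E'$, with vectors $\rho,\rho'$, witness $e,f$. For each choice on which they differ, consider switching it from $E$ to $E'$. Draw an arc from the candidate that gains a point to the candidate that loses one.

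The arcs split into cycles and paths, so that $\max(0,\rho(y)-\rho'(y))$ paths start at each $y\in X$ and $\max(0,\rho'(y)-\rho(y))$ paths end there. No path starts or ends at a pinned candidate. Switching the choices along one path lowers $\rho$ by one at its start, raises $\rho$ by one at its end, and preserves all other scores.

Suppose that $(*)$ fails. Then every $x$ with $e(x)<f(x)$ has $\rho(x)=e(x)$, so at least $f(x)-e(x)$ paths end at $x$. The start $y$ of any such path has $\rho(y)=e(y)$, since otherwise switching the path would show that $e+\mathbf 1_x\in Q$. Hence at most $e(y)-f(y)$ paths start at $y$. Counting these paths gives

$$\sum_x\max(0,f(x)-e(x))\le\sum_y\max(0,e(y)-f(y)).$$

This contradicts $|e|<|f|$.

*Step 4: three separate tests.* Put $H=n_1+2n_2$. We claim that the required vector exists if and only if $Q$ contains all of the following:

1. a vector of sum $H$;
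2. a vector in $\{0,1\}^X$ with $n_1+n_2$ ones;
3. a vector in $\{0,2\}^X$ with $n_2$ twos.

Necessity follows from downward closure. For sufficiency, use $(*)$ and the first vector to raise the third vector to some $e\in Q$, and the second to some $f\in Q$, with $|e|=|f|=H$. Then $e$ has at least $n_2$ twos. The vector $f$ has at least $n_1+n_2$ nonzero entries, so it has at most $n_2$ twos.

While $e\ne f$, subtract one from a coordinate where $e$ exceeds $f$, and then apply $(*)$. Each such step stays in $Q$, keeps the sum equal to $H$, moves closer to $f$, and changes the number of twos by at most one. So some vector on this walk has exactly $n_2$ twos. Since its sum is $H$, it has exactly $n_1$ ones.

*Step 5: performing the tests.* Use the variables and the equation of every choice. Add one row for each pinned candidate, fixing its score. For each $x\in X$, add the row $\rho(x)-\lambda y_x\ge0$ with a new integer variable $y_x$. The score of $c$ enters these rows as the guessed constant. Maximize $\sum_x y_x$ in three settings:

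1. $\lambda=1$ and $0\le y_x\le2$;
2. $\lambda=1$ and $0\le y_x\le1$;
3. $\lambda=2$ and $0\le y_x\le1$.

By downward closure, the three optima decide the three tests. A choice variable occurs in two rows, with coefficients $\pm1$. Each $y_x$ occurs in one row, with coefficient $-1$ or $-2$. So Fact 1 applies. ∎

Theorems 1 and 6, with Observation 1, give the classification announced in the introduction.

**Corollary 2.** *Consider WM and OM for a polynomially bounded scoring rule. If $\kappa\ge m^\varepsilon$ for some $\varepsilon>0$ and all large $m$, the threshold is 1. If the width is bounded and the gap index is eventually a constant $\pi\in\{1,2,3,4,\infty\}$, the threshold is $\pi$.*

For fixed $k\ge2$ and large $m$, the rules $k$-approval and $k$-veto have $\kappa=0$ and $\pi=4$. So does the rule $(2,\dots,2,1,\dots,1,0,\dots,0)$ with three blocks of nearly equal length. With four such blocks, of values $3,2,1,0$, the gap index is still 4. However, $\kappa\ge\lfloor m/4\rfloor$, so the threshold is 1.

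**Theorem 7.** *For maximin, WM and OM are in P on 1-bounded profiles.*

*Proof.* Each partial vote affects only one margin. So an extension amounts to choosing the margin of each pair independently from an explicit list.

Guess the score $s$ of $c$ and an opponent against whom it is attained. Delete the list values that contradict this guess. Also delete the values that give $w$ a final margin below $s$ when the manipulator ranks exactly $B\setminus\{w\}$ below $w$. Discard the guess if a list becomes empty. The remaining selections are exactly the threatening extensions that agree with the guess.

If $s>0$, then $c$ beats everyone, and every remaining selection is viable. Assume that $s\le0$. Let $\mu(y,x)$ be the least remaining value of $D(y,x)$. For $y\ne c$, draw an arc $x\to y$ if $\mu(y,x)-1<s$. Call the arc *firm* if $\mu(y,x)+1<s$. A *source* is a strongly connected component that no arc enters. One source is $\{c\}$.

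We claim that a viable selection exists if and only if every other source contains a simple directed cycle of length at least three with a firm arc.

Suppose that a vote succeeds for some selection. Each $y\ne c$ has a parent $p(y)$ against whom its final margin is below $s$. Then $p(y)\to y$ is an arc. If this arc is not firm, the manipulator ranks $p(y)$ above $y$. Following parents inside a source other than $\{c\}$ leads to a cycle. The cycle does not have length two, because opposite margins cannot both be negative. It has a firm arc, because the manipulator's ranking is acyclic.

Conversely, pick one such cycle in each source other than $\{c\}$. Every candidate is reachable from $c$ or from these cycles. So we can extend the cycles to a choice of one entering arc $p(y)\to y$ for every $y\ne c$, without creating further cycles. No pair is used twice, so we may select $D(y,p(y))=\mu(y,p(y))$ for all $y\neq c$. The chosen arcs that are not firm form an acyclic graph. Any ranking that starts with $c$ and respects these arcs succeeds.

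To test the condition, check for each firm arc $x\to y$ whether there is a path from $y$ to $x$ that avoids the arc $y\to x$. ∎

**Theorem 8.** *WM and OM are in P for Bucklin on 1-bounded profiles, and for simplified Bucklin on 3-bounded profiles.*

*Proof.* Put $h=\lfloor(n+1)/2\rfloor$, so that a majority means more than $h$ votes. Let $N_j(x)$ count the non-manipulators with $x$ in the top $j$ positions. Guess the level $L$ of $c$.

*Bucklin.* Introduce a 0/1 variable for the undetermined pair of each incomplete vote. If the pair occupies positions $j$ and $j+1$, the variable occurs only in the counts $N_j$ of its two candidates, with coefficients $\pm1$.

Assume that $L\ge2$, and guess $N_{L-1}$ and $N_L$ for $c$ and $w$. These numbers determine whether $c$ has level $L$ and whether $(w,B)$ is threatened. Check both conditions.

Guess the candidate $u\ne c$ in position $L$ of the successful vote. For $x\ne c,u$, let a 0/1 variable $y_x$ indicate that $x$ is in the top $L-1$ positions of that vote. The vote succeeds exactly when

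$$N_{L-1}(x)+y_x\le h,\qquad N_L(x)+y_x\le N_L(c)\qquad(x\ne c,u),$$

$$N_{L-1}(u)\le h,\qquad N_L(u)+1\le N_L(c).$$

Here $N_L(c)$ is the guessed constant. Guess $y_w$ if $w\ne u$, and check the two inequalities of $w$ directly. The only rows for $c$ and $w$ are then the equations that fix their counts.

Every variable occurs in at most two rows, with coefficients $\pm1$. Maximize $\sum_x y_x$ by Fact 1, and accept if it is at least $L-2$. Surplus variables can be reset to 0. If $L=1$, omit $u$, the variables $y_x$, and all conditions on $N_0$.

*Simplified Bucklin.* Guess $N_L(c)\ge h$ and $N_L(w)$, and check that $(w,B)$ is threatened if $c$ has level $L$. By Lemma 4, the top $L$ set of each vote is a choice.

For $x\ne c$, let $y_x$ indicate that the successful vote has $x$ in its top $L$ positions. Impose

$$N_L(x)+y_x\le h\quad(x\ne c),\qquad\sum_{x\ne c}y_x=L-1.$$

As before, guess $y_w$, check the inequality of $w$ directly, and use equations to fix the counts of $c$ and $w$.

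It remains to ensure that the level of $c$ is not below $L$. Give an option of a choice cost 0 if some extension of the vote with that top $L$ set keeps $c$ out of the top $L-1$ positions. Give it cost 1 otherwise. The minimum total cost is the least value of $N_{L-1}(c)$ compatible with the constraints.

Each variable again occurs in at most two rows with coefficients $\pm1$, so Fact 1 computes this minimum. Accept if the program is feasible and either $L=1$ or the minimum is less than $h$. ∎

### 4.2 Strong Manipulation

A partial order is an *interval order* if it does not contain two mutually incomparable chains of two elements each [Fis70]. Two such chains have four undetermined pairs. So every vote with at most three undetermined pairs is an interval order. As in the Necessary Winner algorithms of [XC11] for other rules, we push one rival up and push $c$ down.

**Theorem 9.** *For Copeland$^\alpha$, both SM and Necessary Winner are in P when all votes are interval orders. In particular, they are in P on 3-bounded profiles.*

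*Proof.* By Observation 1, it suffices to fix $(w,B)$ and maximize the score of $w$ minus the score of $c$ over all extensions. For Necessary Winner, we do the same without the manipulator.

First consider a vote that does not contain $c\succ w$. Start its extension with the candidates forced above $w$, followed by $w$. End it with $c$, followed by the candidates forced below $c$. This is optimal for all comparisons involving $w$ or $c$ at once.

Now consider a vote that contains $c\succ w$. Let $F$ be the set of candidates incomparable to both. Since the vote is an interval order, $F$ is an antichain. For any partition $F=F^+\cup F^-$, define

$$U=F^+\cup\{y:y\succ w,\ c\not\succ y\},\qquad W=F^-\cup\{y:c\succ y,\ y\not\succ w\},$$

where $y$ ranges over $\mathcal C\setminus\{c,w\}$. These sets are disjoint.

The set $U$ is closed upwards. Indeed, let $z\succ y$ with $y\in U$. Since $c\not\succ y$, we have $z\notin\{c,w\}$ and $c\not\succ z$. If $z\succ w$, then $z\in U$. Otherwise both $z$ and $y$ lie in $F$, which is impossible. By symmetry, $W$ is closed downwards.

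Hence some extension puts all of $U$ before $c$ and all of $W$ after $w$. Every extension is at most as good for our objective as one of these: take $F^+$ to be the members of $F$ that it ranks before $c$.

So the only decision left is, for each vote and each $y\in F$, whether $y$ precedes $c$ or follows $w$. These decisions are independent. Suppose that $y$ belongs to $F$ in $k_y$ votes and is put in $F^+$ in $j_y$ of them. The objective has the form

$$\text{constant}+\sum_{y\ne c,w}\varphi_y(j_y),$$

where $\varphi_y(j_y)$ is what $w$ earns against $y$ minus what $c$ earns against $y$. Maximize each term separately over $0\le j_y\le k_y$. ∎

## 5 Conclusion

We have determined how many undetermined pairs per vote make manipulation by one voter hard, for every rule in Table 1 and for the scoring rules of Corollary 2. No finite threshold exceeds four. For Borda and Copeland, a single unknown comparison per vote suffices for weak and opportunistic manipulation.

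Several cases remain open. When $t<\pi$, our results do not cover widths that are unbounded but grow more slowly than every power of $m$. An algorithm that is fixed-parameter tractable in the width would settle some of them. Our hardness theorem for scoring rules also assumes polynomially bounded scores. Finally, we have not treated the Fallback rule or coalitions of two or more manipulators, for which Lemma 1 is no longer available.
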